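\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\Close}{\operatorname{Close}}
\newcommand{\spec}{\operatorname{Spec}}
\newcommand{\inte}{\operatorname{int}}

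\title{Synchronization criteria for networks of infinite-dimensional linear systems without input-resilience}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Xia and Scardovi proved the eigenvalue criterion for synchronization of identical input-output relations under an input-resilience hypothesis. We drop this hypothesis and study closed continuous-time relations on Banach spaces whose closed loops admit an output for every input. The criterion remains valid unless the coupling matrix has a defective eigenvalue in a meager set determined by the isolated system. On a Hilbert space with $m<\infty$ input channels, this set lies in the boundary of the stability region. If, in addition, at least $m+1$ gains are stable, the interior of that region is given by a Nyquist test. Examples show that boundary exceptions occur with one channel, and that interior exceptions of positive area occur with infinitely many.
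\end{abstract}

\section{Introduction}

Consider $n$ identical systems coupled through a matrix $L$ with constant row sums,
\begin{equation}\label{eq:network}
\dot x_j=Ax_j+Ku_j,\qquad u_j=\sum_{i=1}^n L_{ji}x_i .
\end{equation}
In finite dimensions, the states synchronize exactly when $A+\lambda K$ is Hurwitz for each eigenvalue $\lambda$ of $L$ transverse to the synchronous direction. This \emph{eigenvalue criterion} underlies the master stability function \cite{pecora} and the Nyquist test for formations \cite{fax}. It holds for non-diagonalizable matrices as well \cite{nishikawa}, because a Jordan block of $L$ produces a cascade of exponentially stable systems.

In infinite dimensions, trajectories may decay very slowly, and a cascade of stable systems need not be stable. Conditions for exponential synchronization of abstract boundary-actuated systems are given in \cite{ferrante}. The most general form of the eigenvalue criterion known to us is due to Xia and Scardovi \cite[Thm.~3.7]{xia}. It applies to any linear time-invariant input-output relation whose closed loops are \emph{input-resilient}: a stable closed loop must turn smoothly vanishing inputs into smoothly vanishing outputs. They verify this property by compactness arguments for parabolic equations on bounded domains and for delay equations. It can fail at every stable gain, as it does for the heat equation on a half-line (Section~\ref{sec:heat}).

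This paper describes what remains of the criterion without input-resilience. We work in continuous time and, as in \cite{xia}, with smooth trajectories. We assume that the signals take values in a Banach space, that the relation is closed, and that every closed loop has an output for every input. These assumptions hold for \eqref{eq:network} with any semigroup generator $A$ and any bounded $K$. Let $S\subseteq\CC$ be the set of stable gains. We prove the following.
\begin{enumerate}[(i)]
\item There is a meager set $E\subseteq S$, independent of $n$ and $L$, such that the criterion holds whenever no defective transverse eigenvalue lies in $E$.
\item On a Hilbert space with $m<\infty$ input channels, $E\subseteq\partial S$. If moreover $S$ has at least $m+1$ points, its interior is the complement of the closure of a Nyquist set, computed from one transfer function.
\item Neither type of exception can be removed. With one channel, $E$ can be nonempty. With infinitely many, one can have $S=\CC$ while $E$ has positive area, even when $A$ is bounded and $K$ is compact on a Hilbert space.
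\end{enumerate}
The examples in (iii) also show that the necessary condition for network stability in \cite[Prop.~3.1(c)]{xia} is not sufficient in general.

Statement (ii) is related to work on strong stability of a single feedback loop. Paunonen \cite{paunonen} shows that strong stability survives finite-rank perturbations that are small in suitable graph norms, assuming polynomial resolvent growth near finitely many imaginary spectral points. Apkarian and Noll \cite{apkarian} combine a Nyquist test with a strong stabilizability assumption on a realization. We assume $m+1$ stable gains, and need no realization, smallness or resolvent growth condition.

The proofs use three classical ideas. The combination of Baire's and Vitali's theorems goes back to Osgood \cite{osgood}. Runge's theorem is the usual way to show that his exceptional set can be nonempty \cite{beardon}. The averaging argument in the proof of (ii) is a time-domain version of the argument behind the resolvent criteria of Gomilko \cite{gomilko}, Shi and Feng \cite{shi}, and Tomilov \cite{tomilov}. To apply these ideas, we construct a response operator for an abstract closed relation, and we express all its powers through finitely many stable closed loops.

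Section~\ref{sec:sync} reduces the network problem to cascades and states the main theorem. Section~\ref{sec:banach} treats closed relations on Banach spaces, and Section~\ref{sec:finite} treats finitely many channels. Each of these two sections ends with the corresponding example.

\section{Notation and Preliminaries}

All spaces are complex, and inner products are linear in the first argument. We write $\CC_{>0}$ for the open right half-plane, and $f\lesssim g$ when $f\le Cg$ for a constant $C$. A subset of $\CC$ is \emph{meager} if it is a countable union of nowhere dense sets. The \emph{index} of an eigenvalue is the size of its largest Jordan block, and the eigenvalue is \emph{defective} if its index exceeds one.

For a Fr\'echet space $X$, let $\cC$ be the Fr\'echet space of smooth functions $[0,\infty)\to X$, with locally uniform convergence of all derivatives. Set $\tau_af=f(\cdot+a)$. A function \emph{vanishes} if it tends to zero as $t\to\infty$, and \emph{vanishes smoothly} if all its derivatives also do. When $X$ is a Banach space and $J$ is an interval, we put
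\[
\|f\|_{k,J}=\max_{0\le j\le k}\ \sup_{t\in J}\|\partial_t^jf(t)\|.
\]
We fix a smooth $\chi:\RR\to[0,1]$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. For $f\in\cC$, the product $\chi f$ is extended by zero to negative times.

\subsection{Input-output relations}

The terminology is that of \cite{xia}. An \emph{$X$-relation} is a linear subspace $\cP\subseteq\cC\times\cC$ of input-output pairs that is invariant under $\tau_a$ for $a\ge0$. It is \emph{closed} if it is a closed subspace, and \emph{well-defined} if every input has at least one output. A \emph{free response} is an output for the zero input. The relation is \emph{stable} if all free responses vanish. It is \emph{input-resilient} if it is well-defined and, in case it is stable, every output of a smoothly vanishing input vanishes smoothly.

The closed loop with gain $\lambda\in\CC$ is
\[
\cP_\lambda=\Close(\cP,\lambda)=\{(v,y)\mid(v+\lambda y,y)\in\cP\}.
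\]
It is closed when $\cP$ is, and different gains are related by
\begin{equation}\label{eq:gain}
(v,y)\in\cP_\lambda\iff(v+(\lambda-\mu)y,\,y)\in\cP_\mu .
\end{equation}
For $L\in\CC^{n\times n}$, the network $\Close(\cP^{\oplus n},L)$ is the $X^n$-relation formed by the pairs $(v,y)$ with $(v_j+(Ly)_j,y_j)\in\cP$ for all $j$. It \emph{synchronizes} if all differences $y_i-y_j$ vanish along every free response.

\begin{lemma}\label{lem:closed}
Let $\cP$ be a closed relation on a Banach space.
\begin{enumerate}[(a)]
\item $\cP$ is invariant under differentiation.
\item A smooth pair that is a locally uniform limit of pairs in $\cP$ belongs to $\cP$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a), which is \cite[Prop.~2.4]{xia}, follows by taking limits of difference quotients. For (b), let $J_\eta f=\int\eta(a)\tau_af\,da$ with $\eta\in C_c^\infty(0,\infty)$. Approximation by Riemann sums shows that $J_\eta$ preserves $\cP$. Since $J_\eta$ turns locally uniform convergence into convergence in $\cC$, the limit pair $(u,y)$ satisfies $(J_\eta u,J_\eta y)\in\cP$. Along an approximate identity these pairs converge to $(u,y)$ in $\cC\times\cC$.
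\end{proof}

\section{Stability and synchronization analysis}\label{sec:sync}

We begin with the cascades generated by Jordan blocks.

\begin{definition}
A \emph{chain} of length $k$ at $\lambda$ is a tuple $(y_0,\dots,y_{k-1})$ with $(y_{j-1},y_j)\in\cP_\lambda$ for $0\le j<k$, where $y_{-1}=0$. Let $S_k$ be the set of $\lambda$ at which all members of all such chains vanish. The \emph{stability region} is $S=S_1$. We put $S_\infty=\bigcap_kS_k$ and call $E=S\setminus S_\infty$ the \emph{exceptional set}.
\end{definition}

A zero can be placed in front of any chain, so $S_{k+1}\subseteq S_k$. If $\mathbf 1_n=(1,\dots,1)$ is an eigenvector of $L$, we write $\tilde L$ for the map induced by $L$ on $\CC^n/\CC\mathbf 1_n$. Its eigenvalues are the transverse eigenvalues of $L$. The next statement records the standard Jordan reduction, used also in \cite{nishikawa,xia}.

\begin{proposition}\label{pro:jordan}
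Let $\cP$ be an $X$-relation and $L\in\CC^{n\times n}$.
\begin{enumerate}[(a)]
\item The network is stable if and only if each eigenvalue of $L$ lies in $S_k$, where $k$ is its index.
\item Suppose that $L\mathbf 1_n=\lambda_1\mathbf 1_n$ and that $\cP_{\lambda_1}$ is well-defined. The network synchronizes if and only if each eigenvalue of $\tilde L$ lies in $S_k$, where $k$ is its index for $\tilde L$.
\end{enumerate}
\end{proposition}

\begin{proof}
By linearity of $\cP$, an invertible matrix $Q$ maps the free responses for $L$ onto those for $QLQ^{-1}$. For a matrix in Jordan form, a free response consists of one arbitrary chain for each block. This proves (a).

For (b), use a basis starting with $\mathbf 1_n$, in which $L=\left[\begin{smallmatrix}\lambda_1&c\\0&\tilde L\end{smallmatrix}\right]$. The free responses are the pairs $(y',\tilde y)$ where $\tilde y$ is a free response for $\tilde L$ and $(c\tilde y,y')\in\cP_{\lambda_1}$. Every such $\tilde y$ occurs, because $\cP_{\lambda_1}$ is well-defined. Synchronization means that $\tilde y$ vanishes, so (a) applies.
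\end{proof}

If all closed loops are input-resilient, induction along a chain gives $E=\emptyset$, and Proposition~\ref{pro:jordan} becomes \cite[Thms.~3.5 and 3.7]{xia}. Our main result controls $E$ under the following assumption, which involves no asymptotic property.

\begin{assumption}\label{asp:main}
$X$ is a Banach space, $\cP$ is a closed $X$-relation, and $\cP_\lambda$ is well-defined for every $\lambda\in\CC$.
\end{assumption}

\begin{definition}\label{def:channels}
A relation $\cP$ on a Hilbert space has \emph{$m$ input channels}, with $1\le m<\infty$, if there is an orthogonal projection $\Pi$ of rank $m$ such that $(u,0)\in\cP$ for all $u\in\cC$ with $\Pi u=0$.
\end{definition}

Every $\CC^m$-relation has $m$ input channels. If $A$ generates a strongly continuous semigroup and $K$ is bounded, the relation $\dot x=Ax+Ku$ with output $x$ satisfies Assumption~\ref{asp:main}. Indeed, $\dot x=A'x+u$ defines a closed well-defined relation for every generator $A'$ \cite[Prop.~4.3, Lemma~4.4, Cor.~4.7]{xia}. On a Hilbert space, this relation has $m$ input channels when $K$ has rank $m$. Boundary coupling is allowed too, as Section~\ref{sec:heat} shows.

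\begin{theorem}[Synchronization criterion]\label{thm:main}
Let Assumption~\ref{asp:main} hold.
\begin{enumerate}[(a)]
\item Let $L\in\CC^{n\times n}$ have the eigenvector $\mathbf 1_n$, and suppose that no defective eigenvalue of $\tilde L$ lies in $E$. Then $\Close(\cP^{\oplus n},L)$ synchronizes if and only if $\Close(\cP,\lambda)$ is stable for every $\lambda\in\spec(\tilde L)$.
\item $E$ is meager, and $E\cap\inte S$ is nowhere dense.
\item If $X$ is a Hilbert space and $\cP$ has finitely many input channels, then $E\subseteq\partial S$.
\end{enumerate}
\end{theorem}

Part (a) follows from Proposition~\ref{pro:jordan}(b). The same statement holds for stability of the network, with $L$ in place of $\tilde L$. Parts (b) and (c) are proved in the next two sections, where Assumption~\ref{asp:main} is in force.

\section{Closed relations on Banach spaces}\label{sec:banach}

\subsection{Response operators}

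A relation comes with no state space and no causality property. We first show that boundedness of the free responses provides a substitute for both.

Let $\cD$ be the space of smooth functions $\RR\to X$ that are zero on some left half-line. A pair $(v,y)$ \emph{solves $\cP_\lambda$ on $[a,\infty)$} if the restriction of $(\tau_av,\tau_ay)$ to $[0,\infty)$ lies in $\cP_\lambda$. For an integer $N\ge1$, let $F_N$ be the set of $\lambda$ such that
\begin{equation}\label{eq:FN}
\|y(t)\|\le N\|y\|_{N,[0,N]}+N(1+t)\|v\|_{N,[0,t+N]}
\quad\text{for all }(v,y)\in\cP_\lambda,\ t\ge0 .
\end{equation}
The sets $F_N$ increase with $N$. They are closed, because for fixed $(u,y)\in\cP$ and $t$, the right-hand side with $v=u-\lambda y$ is continuous in $\lambda$.

\begin{proposition}\label{pro:response}
Suppose that all free responses of $\cP_\lambda$ are bounded.
\begin{enumerate}[(a)]
\item For each $v\in\cD$ there is a unique $\cG_\lambda v\in\cD$ such that $(v,\cG_\lambda v)$ solves $\cP_\lambda$ on every half-line $[a,\infty)$. The operator $\cG_\lambda$ is linear and commutes with translations and differentiation.
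\item $\lambda\in F_N$ for some $N$.
\end{enumerate}
\end{proposition}

\begin{proof}
The free responses form a Fr\'echet space on which the evaluations $y\mapsto y(t)$ are pointwise bounded. By the Banach--Steinhaus theorem there is an integer $p\ge1$ with
\begin{equation}\label{eq:free}
\sup_{t\ge0}\|y(t)\|\le p\,\|y\|_{p,[0,p]}\qquad\text{for all }(0,y)\in\cP_\lambda .
\end{equation}

Proof of (a). The projection $\cP_\lambda\to\cC$, $(v,y)\mapsto v$, is a continuous surjection of Fr\'echet spaces, hence open. The image of $\{(v,y)\in\cP_\lambda\mid\|y\|_{p+1,[0,p+1]}<1\}$ therefore contains, for some integer $M$, the closed subspace $\cC_M$ of functions that are zero on $[0,M]$. By scaling, each $v\in\cC_M$ has outputs $y_i$ with $\|y_i\|_{p+1,[0,p+1]}\to0$.

By \eqref{eq:free}, the $y_i$ converge uniformly to a continuous function $Rv$ that is zero on $[0,p+1]$. The same estimate shows that every sequence of outputs of $v$ tending to zero in $\|\cdot\|_{p,[0,p]}$ has this uniform limit. Apply this to the outputs $\dot y_i$ of $\dot v\in\cC_M$. We find that $Rv$ is differentiable with derivative $R\dot v$, so it is smooth by induction. Lemma~\ref{lem:closed} gives $(v,Rv)\in\cP_\lambda$. By \eqref{eq:free}, $Rv$ is the only output of $v$ that is zero on $[0,p]$. Thus $R:\cC_M\to\cC$ is linear with closed graph, and hence continuous.

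If $v$ is zero on $[0,M+a]$ and $0\le a\le1$, this uniqueness gives $\tau_aRv=R\tau_av$. Iteration removes the restriction $a\le1$. Now let $v\in\cD$ be zero on $(-\infty,c]$. For $b\le c-M$, the functions $\tau_{-b}R\tau_bv$, defined on $[b,\infty)$, agree on their common domains and are zero at $b$. They define $\cG_\lambda v$, which is zero on $(-\infty,c-M]$. Uniqueness follows from \eqref{eq:free}, applied far to the left. The remaining properties follow from uniqueness.

Proof of (b). If $v$ is supported in $[0,2]$, then $\cG_\lambda v$ is a free response on $[2,\infty)$. By \eqref{eq:free} and the continuity of $R$, there is $k$ with $\|\cG_\lambda v\|_{0,\RR}\le k\|v\|_{k,[0,2]}$ for all such $v$.

Next let $v\in\cD$ be zero on $(-\infty,0]$. Split it into the pieces $(\chi(\cdot-i)-\chi(\cdot-i-1))v$, $i\ge-1$, supported in $[i,i+2]$. The sum of the pieces with $i>t+M$ is zero on $(-\infty,t+M]$, so its response is zero at time $t$. Summing over the other pieces gives
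\begin{equation}\label{eq:forced}
\|(\cG_\lambda v)(t)\|\lesssim(1+t)\|v\|_{k,[0,t+M+2]},\qquad t\ge0 .
\end{equation}
Finally, let $(v,y)\in\cP_\lambda$. The function $y-\cG_\lambda(\chi v)$ is a free response on $[1,\infty)$. For $t\ge1$, \eqref{eq:free} yields
\[
\|y(t)\|\le\|(\cG_\lambda(\chi v))(t)\|+p\|y\|_{p,[1,p+1]}+p\|\cG_\lambda(\chi v)\|_{p,[1,p+1]} .
\]
Applying \eqref{eq:forced} to $\chi v$ and its derivatives proves \eqref{eq:FN} for large $N$. For $t\le1$, \eqref{eq:FN} is immediate.
\end{proof}

Put $F=\bigcup_NF_N$. Then $S\subseteq F$. Gains in $F$ have bounded free responses, so $\cG_\lambda$ is defined for all $\lambda\in F$. Let $\cE_\lambda$ be the space of $w\in\cD$ such that $(0,w)$ solves $\cP_\lambda$ on $[1,\infty)$. If $\lambda\in S$, its elements vanish smoothly by Lemma~\ref{lem:closed}(a).

\begin{lemma}\label{lem:G}
Let $\lambda\in F_N$, $\mu\in F$ and $k\ge0$.
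\begin{enumerate}[(a)]
\item If $v\in\cD$ is zero on $(-\infty,a]$, then $\cG_\lambda v$ is zero on $(-\infty,a-N]$, and
\[
\|\cG_\lambda v\|_{k,(-\infty,t]}\le N(1+2N+|t-a|)\,\|v\|_{k+N,(-\infty,t+N]} .
\]
\item $\cG_\lambda-\cG_\mu=(\lambda-\mu)\cG_\mu\cG_\lambda$.
\item If $(v,y)\in\cD\times\cD$ solves $\cP_\lambda$ on $[1,\infty)$, then $y-\cG_\lambda v\in\cE_\lambda$. In particular, $I+(\lambda-\mu)\cG_\lambda$ maps $\cE_\mu$ into $\cE_\lambda$.
\item $\|w\|_{k,\RR}\le N\|w\|_{k+N,(-\infty,N+1]}$ for $w\in\cE_\lambda$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $\cG_\lambda v$ is zero on $(-\infty,b+N]$, then \eqref{eq:FN} gives
\[
\|(\cG_\lambda v)(t)\|\le N(1+t-b)\|v\|_{N,[b,t+N]},\qquad t\ge b .
\]
The right-hand side is zero for $t\le a-N$. We may therefore take $b=a-2N$, and (a) follows by applying the estimate to the derivatives of $v$.

By \eqref{eq:gain}, $(v+(\lambda-\mu)\cG_\lambda v,\cG_\lambda v)$ solves $\cP_\mu$ on every half-line, which proves (b). The first assertion of (c) is linearity. The second is the case $(v,y)=((\mu-\lambda)w,w)$ with $w\in\cE_\mu$. Part (d) is \eqref{eq:FN} for $\tau_1w$ and its derivatives.
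\end{proof}

\subsection{The exceptional set}

\begin{theorem}\label{thm:meager}
The set $S\setminus\inte S_\infty$ is meager.
\end{theorem}

\begin{proof}
The boundary of each closed set $F_N$ is nowhere dense, and $S$ has at most countably many isolated points. Every other point of $S$ is an accumulation point of $S$ and the centre of an open disc $D$ contained in some $F_N$. It suffices to show that $D\subseteq S_\infty$.

Iterating Lemma~\ref{lem:G}(b), we get for $\lambda,\mu\in D$ and $w\in\cD$
\[
\cG_\lambda w=\sum_{j=0}^{k-1}(\lambda-\mu)^j\cG_\mu^{j+1}w+(\lambda-\mu)^k\cG_\mu^k\cG_\lambda w .
\]
By Lemma~\ref{lem:G}(a), the value of $\cG_\mu^k\cG_\lambda w$ at a fixed time $t$ is bounded for $\lambda\in D$. Hence $\lambda\mapsto(\cG_\lambda w)(t)$ is holomorphic on $D$, and the formula gives its Taylor expansion at $\mu$.

Fix $\mu\in D$ and $w\in\cE_\mu$, and consider the holomorphic functions
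\[
f_t(\lambda)=w(t)+(\lambda-\mu)(\cG_\lambda w)(t).
\]
For each $\lambda\in D$, the function $t\mapsto f_t(\lambda)$ lies in $\cE_\lambda$. Parts (d) and (a) of Lemma~\ref{lem:G} show that $f_t(\lambda)$ is bounded on $\RR\times D$. Moreover $f_t(\lambda)\to0$ as $t\to\infty$ when $\lambda\in S\cap D$.

Vitali's theorem \cite[Thm.~A.5]{abhn} states that a bounded sequence of $X$-valued holomorphic functions on $D$ converges locally uniformly if it converges on a set with an accumulation point in $D$. Applied along any sequence $t_i\to\infty$, together with the identity theorem, it shows that $f_t\to0$ locally uniformly. The Taylor coefficients of $f_t$ at $\mu$ therefore tend to zero. That is,
\begin{equation}\label{eq:powers}
\cG_\mu^jw\text{ vanishes for all }w\in\cE_\mu\text{ and }j\ge0 .
\end{equation}

Let $(y_j)$ be a chain at $\mu$. By Lemma~\ref{lem:G}(c), $e_j=\chi y_j-\cG_\mu(\chi y_{j-1})$ lies in $\cE_\mu$. Since $\chi y_j=\sum_{i\le j}\cG_\mu^{j-i}e_i$, each $y_j$ vanishes by \eqref{eq:powers}. Thus $\mu\in S_\infty$.
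\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
We have $E\subseteq S\setminus\inte S_\infty$. The set $\inte S\setminus\inte S_\infty$ is meager and relatively closed in the open set $\inte S$. By Baire's theorem it is nowhere dense.
\end{proof}

\subsection{An example with interior exceptional gains}

The next result shows that $E$ need not have measure zero, and that Theorem~\ref{thm:main}(c) does not extend from finite-rank to compact input operators.

\begin{proposition}\label{pro:runge}
Let $Z\subseteq\RR$ be nonempty, compact and nowhere dense. There are a bounded operator $A$ and a compact operator $K$ on $\ell^2$ such that the relation $\dot x=Ax+Ku$ has $S=\CC$ and $(Z+i\RR)\cap S_2=\emptyset$.
\end{proposition}

\begin{proof}
We first find polynomials $p_k$ with
\begin{equation}\label{eq:poly}
\sup_k|p_k(\lambda)|<\infty\quad(\lambda\in\CC),\qquad |p_k'(\lambda)|\to\infty\quad(\lambda\in Z+i\RR).
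\end{equation}
Cover $Z$ by finitely many disjoint compact intervals that meet $Z$ and have length less than $1/k$. The set $\{x\in[-k,k]\mid\operatorname{dist}(x,Z)\ge1/k\}$ is a finite union of compact intervals, possibly degenerate, disjoint from these. Let $\Omega_k$ be the union of the disjoint rectangles $J+i[-k,k]$ over the intervals $J$ of both families. Each $\lambda\in\CC$ lies in $\Omega_k$ for all large $k$.

Near a rectangle of the first family put $h_k(\lambda)=e^{k(\lambda-\min J)}$, and near the others put $h_k=0$. Then $|h_k|\le e$ on $\Omega_k$, and $|h_k'|\ge k$ on $Z+i[-k,k]$. A finite union of disjoint closed rectangles has connected complement. Runge's theorem on slightly larger rectangles therefore gives a polynomial $p_k$ with $|p_k-h_k|\le1$ and $|p_k'-h_k'|\le1$ on $\Omega_k$. This proves \eqref{eq:poly}.

Fix $k$ and write $p_k(\lambda)=\sum_{j=0}^dc_j\lambda^j$ with $d\ge1$. Put $\delta=1/(2k)$ and $\ell(z)=\sum_{j=1}^dc_j\delta^{-j}z_j$ for $z\in\CC^d$. Choose $\epsilon\in(0,1]$ with $\epsilon(|c_0|+\|\ell\|)\le1$. On the Euclidean space $\CC\times\CC^d\times\CC$ define
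\begin{align*}
A_k(\alpha,z,\beta)&=(0,\,-z,\,\epsilon c_0\alpha+\epsilon\ell(z))-\epsilon(\alpha,z,\beta),\\
K_k(\alpha,z,\beta)&=\delta\,(0,\,(\alpha,z_1,\dots,z_{d-1}),\,0).
\end{align*}
Then $\|A_k\|\le3$ and $\|K_k\|=1/(2k)$. Hence $A=\bigoplus A_k$ is bounded and $K=\bigoplus K_k$ is compact. Each matrix $A_k+\lambda K_k$ is triangular with negative diagonal, so it is Hurwitz.

Let $|\lambda|\le k$ and consider the flow of $A_k+\epsilon I+\lambda K_k$. The coordinate $\alpha$ is constant. The variables $r_j=z_j-(\lambda\delta)^j\alpha$, with $r_0=0$, satisfy
\[
\dot r_j=-r_j+\lambda\delta r_{j-1},\qquad\dot\beta=\epsilon p_k(\lambda)\alpha+\epsilon\ell(r).
\]
As $|\lambda\delta|\le1/2$, we have $\|z-r\|\le|\alpha|$ and $\|r(t)\|\le e^{-t/2}\|r(0)\|$. With $W(\alpha,z,\beta)=(0,0,\alpha)$, it follows that
\begin{equation}\label{eq:block}
\big\|e^{t(A_k+\lambda K_k)}-\epsilon te^{-\epsilon t}p_k(\lambda)W\big\|\le C\qquad(t\ge0,\ |\lambda|\le k)
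\end{equation}
for an absolute constant $C$.

For fixed $\lambda$, \eqref{eq:block} covers all but finitely many blocks. By \eqref{eq:poly}, the semigroup $T_\lambda(t)=e^{t(A+\lambda K)}$ is therefore bounded. It tends to zero on finitely supported vectors, hence on all vectors. Thus $S=\CC$.

Now let $\lambda\in Z+i\RR$. For $k\ge|\lambda|+1$, Cauchy's estimate applied to \eqref{eq:block} at $t=1/\epsilon$ gives $\sup_t\|\partial_\lambda T_\lambda(t)\|\ge|p_k'(\lambda)|/e-C$. The supremum is therefore infinite, and by uniform boundedness $\partial_\lambda T_\lambda(\cdot)x$ is unbounded for some $x$. Since $(T_\lambda(\cdot)x,\partial_\lambda T_\lambda(\cdot)x)$ is a chain at $\lambda$, we conclude that $\lambda\notin S_2$.
\end{proof}

If $Z$ is a Cantor set of positive length, then $E$ contains a set of positive area.

\section{Relations with finitely many input channels}\label{sec:finite}

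In this section $X$ is a Hilbert space, and $\cP$ has $m$ input channels with projection $\Pi$.

\subsection{Transfer functions}

Let $\cD_p\subseteq\cD$ consist of the functions all of whose derivatives grow at most polynomially. By Lemma~\ref{lem:G}(a), each $\cG_\mu$ preserves $\cD_p$. For $f\in\cD_p$ and $s\in\CC_{>0}$, write $\hat f(s)=\int_\RR e^{-st}f(t)\,dt$.

\begin{lemma}\label{lem:transfer}
For $\mu\in S$ there is a unique holomorphic function $G_\mu$ from $\CC_{>0}$ to the bounded operators on $X$ such that $\widehat{\cG_\mu v}=G_\mu\hat v$ for all $v\in\cD_p$. For $\mu,\nu\in S$,
\begin{equation}\label{eq:resolvent}
G_\mu=G_\mu\Pi,\qquad G_\nu-G_\mu=(\nu-\mu)G_\mu G_\nu=(\nu-\mu)G_\nu G_\mu .
\end{equation}
\end{lemma}

\begin{proof}
For scalar $\eta\in C_c^\infty(\RR)$, define $g(t)x=(\cG_\mu(\eta x))(t)$. By Lemma~\ref{lem:G}(a), $g$ is a norm-continuous operator function that is zero on a left half-line and grows at most linearly. For $v\in\cD_p$, the same estimate allows $\cG_\mu$ to pass through both integrals in
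\[
\eta*v=\int\eta(a)\,\tau_{-a}v\,da=\int(\tau_{-a}\eta)\,v(a)\,da ,
\]
since only a compact range of $a$ affects the response at a given time. Hence $\eta*\cG_\mu v=g*v$. Near any $s$, choose $\eta$ with $\hat\eta(s)\ne0$ and set $G_\mu=\hat g/\hat\eta$. These local definitions agree, and $G_\mu$ is unique, because $\hat v(s)$ ranges over $X$.

The pair $(v-\Pi v,0)$ solves $\cP_\mu$ on every half-line, so $G_\mu=G_\mu\Pi$. The other identities follow from Lemma~\ref{lem:G}(b).
\end{proof}

\begin{definition}
Suppose that $S$ contains a point $\mu$. The \emph{Nyquist set} of $\cP$ is
\[
\Sigma=\{\lambda\in\CC\mid I-(\lambda-\mu)G_\mu(s)\text{ is not invertible for some }s\in\CC_{>0}\}.
\]
\end{definition}

If $\nu\in S$, then \eqref{eq:resolvent} shows that $I-(\nu-\mu)G_\mu$ has the inverse $I+(\nu-\mu)G_\nu$, and that
\[
I-(\lambda-\nu)G_\nu=\big(I-(\lambda-\mu)G_\mu\big)\big(I+(\nu-\mu)G_\nu\big).
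\]
So $S\cap\Sigma=\emptyset$, and $\Sigma$ does not depend on the choice of $\mu$.

We also use a standard consequence of the Paley--Wiener theorem. A bounded holomorphic $\theta:\CC_{>0}\to\CC$ is the transfer function of a causal translation-invariant operator $\Theta$ on $L^2(\RR,X)$, of norm at most $\|\theta\|_\infty$. We call $\Theta$ a \emph{scalar multiplier}. By causality it acts on $\cD$, where
\begin{equation}\label{eq:multiplier}
\int_{-\infty}^T\|(\Theta f)(t)\|^2dt\le\|\theta\|_\infty^2\int_{-\infty}^T\|f(t)\|^2dt\qquad(T\in\RR).
\end{equation}
It commutes with differentiation, preserves $\cD_p$, and satisfies $\widehat{\Theta f}=\theta\hat f$ there. The same holds for scalar functions, and $\langle\Theta f,x\rangle=\Theta\langle f,x\rangle$ for $x\in X$.

\subsection{A Nyquist criterion}

\begin{theorem}\label{thm:nyquist}
If $S$ contains at least $m+1$ points, then
\[
\CC\setminus\overline\Sigma\ \subseteq\ S_\infty\ \subseteq\ S\ \subseteq\ \CC\setminus\Sigma .
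\]
In particular, $\inte S=\CC\setminus\overline\Sigma$.
\end{theorem}

Only the first inclusion remains to be proved. Let $\mu_0,\dots,\mu_m\in S$ be distinct. Replacing $\cP$ by $\cP_{\mu_0}$ translates all the sets above and preserves the hypotheses, so we assume $\mu_0=0$. Fix $\lambda\notin\overline\Sigma$. The following lemma expresses the cascades at $\lambda$ through the stable closed loops.

\begin{lemma}\label{lem:interpolation}
There are a linear operator $\cH$ on $\cD$ and scalar multipliers $\Theta_{jl}$ such that
\begin{equation}\label{eq:H}
\cH=(I+\lambda\cH)\cG_0,\qquad\cH^j=\sum_{l=1}^m\Theta_{jl}\,\cG_{\mu_l}\quad(j\ge1).
\end{equation}
\end{lemma}

\begin{proof}
Let $\Gamma(s)$ be the restriction of $\Pi G_0(s)$ to the range of $\Pi$, and let $d(z,s)=\det(I-z\Gamma(s))$. Since $G_0=G_0\Pi$, the operator $I-zG_0(s)$ is invertible exactly when $d(z,s)\neq0$. In that case
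\[
H(z,s):=G_0(s)(I-zG_0(s))^{-1}=G_0(s)(I-z\Gamma(s))^{-1}\Pi .
\]
By Cramer's rule, $d(z,s)H(z,s)$ is a polynomial in $z$ of degree at most $m-1$. By \eqref{eq:resolvent}, $H(\mu_l,s)=G_{\mu_l}(s)$. If $q_1,\dots,q_m$ are the Lagrange basis polynomials for the nodes $\mu_1,\dots,\mu_m$, then
\begin{equation}\label{eq:lagrange}
H(z,s)=\sum_{l=1}^mq_l(z)\frac{d(\mu_l,s)}{d(z,s)}\,G_{\mu_l}(s).
\end{equation}

Choose $\delta>0$ so that the disc of radius $2\delta$ about $\lambda$ misses $\Sigma$. If $\gamma\ne0$ is an eigenvalue of $\Gamma(s)$, then $1/\gamma\in\Sigma$. For $|z-\lambda|\le\delta$ this gives
\[
\left|\frac{1-\mu_l\gamma}{1-z\gamma}\right|=\frac{|1/\gamma-\mu_l|}{|1/\gamma-z|}\le1+\frac{|z-\mu_l|}{\delta}.
\]
The scalar coefficients in \eqref{eq:lagrange} are therefore bounded and holomorphic on $\{|z-\lambda|<\delta\}\times\CC_{>0}$. Since $\partial_z^{j-1}H=(j-1)!\,H^j$, Cauchy's estimates give bounded holomorphic functions $\theta_{jl}$ with $H(\lambda,s)^j=\sum_l\theta_{jl}(s)G_{\mu_l}(s)$.

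Let $\Theta_{jl}$ be their multipliers and set $\cH=\sum_l\Theta_{1l}\cG_{\mu_l}$. The identities \eqref{eq:H} hold on $\cD_p$, as one sees by taking Laplace transforms. For each operator in \eqref{eq:H}, the output at time $t$ depends only on the input on $(-\infty,t+c]$, for some constant $c$. Cutting off the input extends the identities to $\cD$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nyquist}]
Let $(y_j)$ be a chain at $\lambda$. We represent it through stable free responses, show that it vanishes in quadratic mean, and then show that it vanishes pointwise.

\emph{Representation.} Choose $N$ with $\mu_0,\dots,\mu_m\in F_N$. Let $\cV$ be the space of $e\in\cE_0$ that are zero on $(-\infty,-N]$, and put
\[
|e|^2=\sum_{k=0}^{2N+2}\int_{-N}^{2N+1}\|\partial_t^ke\|^2dt .
\]
For $0\le l\le m$, let $\cK_l=I+\mu_l\cG_{\mu_l}$, so that $\cK_0=I$. If $e\in\cV$, Lemma~\ref{lem:G} shows that $\cK_le$ lies in $\cE_{\mu_l}$ and is zero on $(-\infty,-2N]$. In particular it vanishes smoothly. Parts (d) and (a) of that lemma and the Sobolev inequality give
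\begin{equation}\label{eq:K}
\|\cK_le\|_{1,\RR}\lesssim\|\cK_le\|_{N+1,(-\infty,N+1]}\lesssim\|e\|_{2N+1,(-\infty,2N+1]}\lesssim|e| .
\end{equation}
The case $l=0$ shows that $|\cdot|$ is an inner-product norm on $\cV$.

For $a\ge0$ set
\[
w_j^a=\chi\,\tau_ay_j,\qquad e_j^a=w_j^a-\cG_0(\lambda w_j^a+w_{j-1}^a).
\]
Since $(\lambda y_j+y_{j-1},y_j)\in\cP_0$, Lemma~\ref{lem:G} gives $e_j^a\in\cV$. Part (a) of that lemma and the Sobolev inequality show that $a\mapsto e_j^a$ is continuous, and that uniformly in $a$
\begin{equation}\label{eq:window}
|e_j^a|^2\lesssim\sum_{i\le j}\sum_{k=0}^{3N+3}\int_a^{a+3N+1}\|\partial_t^ky_i\|^2dt .
\end{equation}
The first identity in \eqref{eq:H} gives $(I+\lambda\cH)e_j^a=w_j^a-\cH w_{j-1}^a$. Hence $w_j^a=\sum_{i\le j}\cH^{j-i}(I+\lambda\cH)e_i^a$. Now use the second identity and $\cG_{\mu_l}=(\cK_l-\cK_0)/\mu_l$ for $l\ge1$. We obtain
\begin{equation}\label{eq:representation}
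w_j^a=\sum_{i\le j}\sum_{l=0}^m\Psi_{jil}\,\cK_le_i^a ,
\end{equation}
with scalar multipliers $\Psi_{jil}$ that do not depend on $a$.

\emph{Vanishing in quadratic mean.} Take $a=0$ in \eqref{eq:representation}. The functions $\cK_le_i^0$ vanish smoothly, so \eqref{eq:multiplier} gives $\int_0^T\|\partial_t^ky_j\|^2dt=o(T)$ for all $j$ and $k$. By \eqref{eq:window},
\begin{equation}\label{eq:mean}
\int_0^T|e_i^a|^2\,da=o(T)\qquad(T\to\infty).
\end{equation}

\emph{Pointwise vanishing.} For $0\le a\le t-1$ we have $y_j(t)=w_j^a(t-a)$. Integrating \eqref{eq:representation} over these $a$ writes $(t-1)y_j(t)$ as a finite sum of terms
\[
b(t)=\int_0^{t-1}(\Psi\cK_le_i^a)(t-a)\,da,\qquad\Psi=\Psi_{jil}.
\]
It suffices to prove $\|b(t)\|=o(t)$.

Apply the Gram--Schmidt process to the $e_i^a$ with rational $a$. This gives a finite or countable orthonormal family $(\phi_\nu)$ in $\cV$ whose closed span contains every $e_i^a$. Fix a unit vector $x\in X$ and put
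\[
\rho(r)^2=\sum_\nu|\langle(\Psi\cK_l\phi_\nu)(r),x\rangle|^2 .
\]
For each $r$, the functional $e\mapsto\langle(\Psi\cK_le)(r),x\rangle$ is continuous on $\cV$. This follows from the Sobolev inequality and \eqref{eq:K}, after applying \eqref{eq:multiplier} to $\cK_le$ and its derivative. Therefore
\[
|\langle(\Psi\cK_le_i^a)(r),x\rangle|\le\rho(r)\,|e_i^a| .
\]
By \eqref{eq:K}, the functionals $e\mapsto\langle(\cK_le)(r),x\rangle$ are bounded uniformly in $r$ and $x$. The scalar form of \eqref{eq:multiplier} and Bessel's inequality now give
\[
\int_1^t\rho(r)^2dr\lesssim\int_{-2N}^t\sum_\nu|\langle(\cK_l\phi_\nu)(r),x\rangle|^2dr\lesssim t\qquad(t\ge1),
\]
uniformly in $x$. By the Cauchy--Schwarz inequality and \eqref{eq:mean},
\[
\|b(t)\|=\sup_{\|x\|=1}|\langle b(t),x\rangle|\lesssim t^{1/2}\Big(\int_0^t|e_i^a|^2da\Big)^{1/2}=o(t).
\]
Every $y_j$ thus vanishes, and $\lambda\in S_\infty$.
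\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
If $\inte S$ is empty, then $E\subseteq S\subseteq\partial S$. Otherwise $S$ is infinite, and Theorem~\ref{thm:nyquist} gives $\inte S\subseteq S_\infty$.
\end{proof}

Theorem~\ref{thm:nyquist} and Proposition~\ref{pro:jordan} give a test that does not involve the Jordan structure of $L$.

\begin{corollary}\label{cor:nyquist}
Let $\cP$ satisfy Assumption~\ref{asp:main} on a Hilbert space, with $m$ input channels and at least $m+1$ stable gains. Let $L$ have the eigenvector $\mathbf 1_n$. The network synchronizes if $\spec(\tilde L)$ misses $\overline\Sigma$, and does not synchronize if $\spec(\tilde L)$ meets $\Sigma$.
\end{corollary}

\subsection{A synchronization example}\label{sec:heat}

Let $X$ be the Sobolev space $H^2(0,\infty)$, and let $\cP$ be the relation with input $u$ and output $x$ defined by
\[
\partial_tx=\partial_\xi^2x\quad(\xi>0),\qquad-\partial_\xi x(t,0)=x(t,0)+u(t,0).
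\]
It is closed, and it has one input channel because $u$ enters only through $u(t,0)$. With $\kappa=1+\lambda$, the boundary condition of $\cP_\lambda$ is $-\partial_\xi x(t,0)=\kappa x(t,0)+v(t,0)$.

Let $A_\kappa=\partial_\xi^2$ with domain $\{f\in X\mid-f'(0)=\kappa f(0)\}$. It generates a semigroup on $L^2$, since $-A_\kappa$ is associated with the closed sectorial form $\int|f'|^2-\kappa|f(0)|^2$ on $H^1$. Choose $\psi\in X$ with $\psi(0)=0$ and $\psi'(0)=-1$. The substitution $x=r+v(\cdot,0)\psi$ turns $\cP_\lambda$ into $\dot r=A_\kappa r+h$ with $h$ smooth in $L^2$. This equation has a smooth $L^2$-valued solution \cite[Cor.~4.7]{xia}, which is smooth in $X$ because $A_\kappa r=\dot r-h$. So Assumption~\ref{asp:main} holds.

For real $\kappa\le0$, the operator $A_\kappa$ is self-adjoint, nonpositive and injective. By the spectral theorem, $x$ and $\partial_\xi^2x$ vanish in $L^2$ along every free response. Hence $(-\infty,-1]\subseteq S$. For $\lambda\in S$, the Laplace transform of the equation gives
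\begin{equation}\label{eq:heatG}
(G_\lambda(s)f)(\xi)=\frac{e^{-\sqrt s\,\xi}}{\sqrt s-\kappa}\,f(0).
\end{equation}
The only nonzero eigenvalue of $G_{-1}(s)$ is $1/\sqrt s$, so
\[
\Sigma=\{\lambda\neq-1\mid|\arg(1+\lambda)|<\pi/4\}.
\]
By Corollary~\ref{cor:nyquist}, a network of any size synchronizes in $H^2$ if its transverse eigenvalues lie outside the closure of this sector. It does not synchronize if one of them lies in the sector.

No stable closed loop of this system is input-resilient. Indeed, let $\lambda\in S$ and take the smoothly vanishing input $v(t)=\chi(t)(1+t)^{-1/8}f$, where $f(0)=1$. As $s\to0^+$, \eqref{eq:heatG} gives
\[
\|\widehat{\cG_\lambda v}(s)\|_{L^2}\gtrsim s^{-1/4}s^{-7/8}=s^{-9/8}.
\]
A bounded function in $\cD$ has a transform of size $O(1/s)$, so $\cG_\lambda v$ is unbounded. Thus \cite[Thm.~3.7]{xia} does not apply.

The eigenvalue criterion does fail at the vertex $-1\in S\cap\partial S$. The functions
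\[
y_0(t,\xi)=\frac{1}{\sqrt{1+t}}\,e^{-\xi^2/(4(1+t))},\qquad y_1(t,\xi)=\int_\xi^\infty y_0(t,\zeta)\,d\zeta
\]
solve the heat equation, with $\partial_\xi y_0(t,0)=0$ and $-\partial_\xi y_1(t,0)=y_0(t,0)$. They form a chain at $-1$, and $\|y_1(t)\|_{L^2}=(1+t)^{1/4}\|y_1(0)\|_{L^2}$. Hence $-1\in S\setminus S_2$. Consider the directed star and the directed path on three nodes,
\[
L_{\mathrm{star}}=\begin{bmatrix}0&0&0\\1&-1&0\\1&0&-1\end{bmatrix},\qquad
L_{\mathrm{path}}=\begin{bmatrix}0&0&0\\1&-1&0\\0&1&-1\end{bmatrix}.
\]
Both have the eigenvalues $0,-1,-1$, but $-1$ is defective only for the path. By Proposition~\ref{pro:jordan}, the star synchronizes and the path does not. With coupling $\alpha L$ and $\alpha>0$, the star synchronizes exactly for $\alpha\ge1$, and the path exactly for $\alpha>1$.

\begin{remark}
For $m=1$, one stable gain is not enough in Theorem~\ref{thm:nyquist}. On $X\times X$, take two heat equations with boundary conditions $\partial_\xi x^{(1)}(t,0)=0$ and $-\partial_\xi x^{(2)}(t,0)=u^{(1)}(t,0)$. This relation satisfies Assumption~\ref{asp:main}, has one input channel, and has $0\in S$. Since $G_0(s)^2=0$, its Nyquist set is empty. Yet $(y_0,\lambda y_1)$ is a free response at gain $\lambda$, so $S=\{0\}$.
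\end{remark}

\section{Conclusion}

For closed continuous-time relations on Banach spaces with well-defined closed loops, the eigenvalue criterion can fail only through a defective eigenvalue in a meager set. On Hilbert spaces with finitely many input channels, that eigenvalue must lie on the boundary of the stability region. The examples show that both kinds of exception occur. The proof for finitely many channels uses the Hilbert structure, and we do not know whether the same conclusion holds on every Banach space.

\end{document}
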